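# How large a group can learn to contribute in the all-or-nothing public goods game on networks?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far small local interactions can spread contribution in Meylahn's all-or-nothing public goods game on networks. Agents start from uniformly random beliefs and learn by exponential moving average at rate $\alpha$. Their inverse payoffs have distribution function $F(x)=x^{1/m}$ with $m\ge4$. We ask how many agents $N$ a network needs in order to contain a group of size $k$ and still reach full trust in time polynomial in $N/\alpha$. For slow learners, with $\alpha\le\exp(-30\log^2k)$, we prove by matching bounds that the least such $N$ satisfies
$$\log N=\frac{\log^2k}{4\log(\sqrt{m+1}-1)}+O(\log k).$$
The bound is attained by a hierarchy of groups whose sizes fall geometrically. With high probability this network reaches permanent contribution in $O((N/\alpha)\log(N/\alpha))$ rounds, at every learning rate. Uniformly over all learning rates, the least $N$ satisfies $\log N=\Theta(\log k+\log^2\min\{k,1/\alpha\})$. Small groups can thus bring arbitrarily large groups to contribute, but slow learners need a supporting population that is superpolynomial in the group size.

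**Keywords:** Multi-agent learning, Trust, Public goods, Group size

## 1 Introduction

Some public goods are lost as soon as one participant withholds effort. Contributing to such a good makes sense only for someone who trusts all the others, and this is harder in a large group. People who belong to a large group usually belong to smaller ones too, and the trust they learn there may carry over. In this paper we determine how much support of this kind a large group needs.

### 1.1 Literature: General

The difficulty of large groups with veto power is known from mechanism design [1] and from experiments on weakest-link games [2]. Experimental remedies include growing the group gradually [3] and letting players choose their partners [4]. Alós-Ferrer *et al.* [5] ask when networks select efficient conventions. Mossel [6] determines consensus times for monotone update rules in a well-mixed population.

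### 1.2 Literature: All-or-nothing, and learning

The closest work is that of Meylahn [7], who introduced the model studied here. Extending a result for pairwise interactions [8], that paper shows that under regularity conditions on $F$ the agents eventually all contribute or all defect. The theorem does not say which outcome occurs, or when.

The simulations in [7] use $F(x)=x^{1/4}$. On regular networks, groups of three always learn to contribute, groups of five do so about half of the time, and groups of seven or nine never do. Networks with unequal group sizes often remain in mixed states for a long time. The paper suggests that linking small groups could spread contribution on a large scale.

### 1.3 Research gap and contributions

We know of no earlier bound on how far this suggestion can be taken in terms of group size. We show that for $F(x)=x^{1/m}$, $m\ge4$, suitable networks bring arbitrarily large groups to contribute. We also prove lower bounds that hold on every network. For $m=4$ and $\alpha\le N^{-25}$, the largest group in a network of at most $N$ agents that reaches full trust quickly has size
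$$\Theta\Big(\exp\Big(2\sqrt{\log(\sqrt5-1)\,\log N}\Big)\Big).$$
Some restriction on $\alpha$ is necessary, since we show that for fixed $\alpha$ the answer is $N^{1-o(1)}$.

Several of our tools have precedents. Spectral conditions and weighted linear potentials are standard for epidemics on networks [9], including those with degree-dependent rates [10]. Our weights adapt the usual proof that a tree of maximum degree $\Delta$ has spectral radius at most $2\sqrt{\Delta-1}$. Structural consequences of such spectral bounds are studied in [11]. Our entropy argument borrows from Avez's inequality [12] and from the irregular Moore bound [13]. Lemma 1 is a standard drift estimate in the style of Hajek [14].

## 2 The model

### 2.1 Population and groups

The model is that of [7]. The agents are the $N$ vertices of a connected graph $G=(V,E)$. Agent $v$ has degree $d_v$, and its closed neighborhood $N[v]$ is a *group* of size $k_v=d_v+1$. In each round a uniformly random $v$ is drawn and the group $N[v]$ plays. We call this the game of $v$. Note that agent $i$ belongs to $k_i$ groups.

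### 2.2 Agent actions

Agent $i$ believes that each other player contributes with probability $x_i$. It draws a fresh private payoff $\lambda$ and contributes in the game of $v$ if $\lambda x_i^{d_v}\ge1$. We take $1/\lambda$ to have distribution function $F(x)=x^{1/m}$.

We work with the *doubt* $y_i=1-x_i$. The players in the game of $v$ then defect independently, with probabilities
$$g_v(y_i)=1-(1-y_i)^{d_v/m}\le\frac{d_v\,y_i}{\min\{d_v,m\}}.\tag{1}$$

### 2.3 Agent belief

Initial beliefs are independent and uniform on $[0,1]$. With learning rate $\alpha\in(0,1)$, each player $i\in N[v]$ updates by
$$y_i\leftarrow(1-\alpha)y_i+\frac{\alpha}{d_v}\,\#\{j\in N[v]\setminus\{i\}:j\text{ defected}\}.\tag{2}$$
The time to *full trust* is
$$\tau=\min\{t:y_i(t)\le\alpha/N\text{ for all }i\}.$$
The tolerance $\alpha/N$ lies in the range used in Proposition 1 of [7].

## 3 Large groups on networks

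Unless stated otherwise, $m\ge4$ is a fixed real number. We put
$$q=m+1,\qquad a=\sqrt q-1,\qquad\rho=a^2.$$
Logarithms are natural. The positive constants $c,C$ may change from line to line. They, the threshold $k_0$ and all implied constants depend only on $m$. For $\psi\in\mathbb R^V$ we write $(B\psi)_v=\sum_{i\in N[v]}\psi_i$.

### 3.1 Main theoretical result

A network *learns quickly* if $\mathbb P(\tau\le(N/\alpha)^2)\ge1/2$. Any fixed exponent above one gives the same results, after adjusting the constants. Let $N^*(k,\alpha)$ be the least number of agents in a network that learns quickly and has a group of size at least $k$.

**Proposition 1.** *Let $m\ge4$ and $k\ge k_0$.*

*(a) If $\alpha\le\exp(-30\log^2k)$, then*
$$\log N^*(k,\alpha)=\frac{\log^2k}{2\log\rho}+O(\log k).$$

*(b) Uniformly in $\alpha\in(0,1)$,*
$$\log N^*(k,\alpha)=\Theta\big(\log k+\log^2\min\{k,1/\alpha\}\big).$$

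*(c) For fixed $\alpha$, we have $N^*(k,\alpha)=k^{1+o(1)}$ as $k\to\infty$.*

This follows from a lower bound and a construction, both of which say more about the time scale.

**Proposition 2 (Lower bound).** *Let $m\ge4$, and let $G$ have a group of size at least $k\ge k_0$. Suppose that either*

*(i) $\log N\le\frac{\log^2k}{2\log\rho}-C\log k$ and $\alpha\le N^{-25}$, or*

*(ii) $\log N\le c\log^2\min\{k,1/\alpha\}$.*

*Then*
$$\mathbb P\big(\tau\le\exp(\alpha^{-1/5})\big)\le5\alpha^{1/8}.\tag{3}$$
*If instead $1\le m<3$, then (3) holds whenever $G$ has a group of size at least $k_0$ and $\alpha\le N^{-25}$.*

For $1\le m<3$, then, group sizes among slow learners stay bounded however many agents are added.

**Proposition 3 (Construction).** *Let $m\ge4$ and $k\ge k_0$. Put $T=\lceil C(N/\alpha)\log(N/\alpha)\rceil$, and let $\mathcal S$ be the event that $\tau\le T$ and nobody defects after time $T$.*

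*(i) There is a network with a group of size at least $k$ and*
$$\log N\le\frac{\log^2k}{2\log\rho}+C\log k$$
*on which $\mathbb P(\mathcal S)\ge1-1/N$ for every $\alpha\in(0,1)$.*

*(ii) For every $\alpha\in(0,1)$ there is a network with a group of size at least $k$ and*
$$\log N\le\log k+C\log^2(\alpha^{-1}\log k)$$
*on which $\mathbb P(\mathcal S)\ge1-1/\log k$.*

### 3.2 Large groups need many agents

We first show that doubt persists when a certain quadratic form is large. We then show that it must be large if a big group sits in a small network. Throughout, $\mathcal F_t$ is the history up to time $t$.

**Lemma 1 (Crossing against a drift).** *Let $(S_t)$ be adapted with $|S_{t+1}-S_t|\le b$, let $\sigma$ be a stopping time, and let $w>0$ and $0<\theta\le1$. Suppose that*
$$\mathbb E[S_{t+1}-S_t\mid\mathcal F_t]\le-\theta b\,\mathbb P(S_{t+1}\ne S_t\mid\mathcal F_t)$$
*whenever $t<\sigma$ and $0<S_t\le w$. Then for $T\ge1$,*
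$$\mathbb P\big(S_0\le0\text{ and }S_t>w\text{ for some }t\le\min\{T,\sigma\}\big)\le3Te^{-\theta w/b}.$$

*Proof.* We may assume $w\ge b$. Since $e^z\le1+z+z^2$ for $|z|\le1$, the process $e^{\theta S_t/b}$ is a supermartingale during each excursion into $(0,w]$, up to time $\sigma$. An excursion starts at height at most $b$, so it passes $w$ by time $\sigma$ with probability at most $e^{\theta(1-w/b)}$. At most $T$ excursions start by time $T$. ∎

For a cutoff $\Lambda\ge1$ define
$$\nu_v=\frac{\min\{d_v,\Lambda\}}{m\,d_v},\qquad Q(\psi)=\sum_v\nu_v\sum_{\substack{i,j\in N[v]\\i\ne j}}\psi_i\psi_j,$$
where the inner sum is over ordered pairs.

**Lemma 2 (Doubt can sustain itself).** *Let $m\ge1$ and $10\Lambda\alpha^{1/8}\le\delta\le1$. Suppose that some nonzero $\psi\in[0,1]^V$ satisfies*
$$Q(\psi)\ge\sum_ik_i\psi_i^2+\delta\sum_ik_i\psi_i.\tag{4}$$
*Then $\mathbb P(\tau\le T)\le4\alpha^{1/8}+3NT\exp(-\alpha^{-1/4})$ for all $T\ge1$.*

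*Proof.* Put $\beta=\delta/10$, $u=\alpha^{1/4}$ and $\eta=\beta u$. Then $\beta\ge\alpha^{1/8}$ and $\Lambda u\le\beta$. For $y\le u$ it follows that
$$g_v(y)\ge1-e^{-\nu_vd_vy}\ge(1-\beta)\nu_vd_vy.\tag{5}$$

Let $I=\{i:y_i(0)\ge2u\}$ and $\psi'=\psi\mathbf 1_I$. Each term of $Q(\psi)$ is lost in $Q(\psi')$ with probability at most $4u$. By Markov's inequality, $Q(\psi')\ge(1-\beta)Q(\psi)$ except with probability $4u/\beta\le4\alpha^{1/8}$. We condition on initial beliefs with this property.

Let $\xi$ maximize
$$\mathcal E(\xi)=(1-\beta)Q(\xi)-\sum_ik_i\xi_i^2-4\beta\sum_ik_i\xi_i$$
over vectors in $[0,1]^V$ supported on $I$. By (4),
$$(1-\beta)Q(\psi')\ge(1-2\beta)Q(\psi)\ge\sum_ik_i\psi_i^2+(\delta-4\beta)\sum_ik_i\psi_i.$$
Since $\delta-4\beta=6\beta$, we get $\mathcal E(\xi)\ge\mathcal E(\psi')>0$. Scaling up a vector with positive $\mathcal E$ increases $\mathcal E$, so $\max_i\xi_i=1$.

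Wherever $\xi_i>0$, maximality gives $\partial_i\mathcal E(\xi)\ge0$. Put $z=u\xi$. Together with (5), this yields
$$\sum_{v\in N[i]}\frac1{d_v}\sum_{j\in N[v]\setminus\{i\}}g_v(z_j)\ge k_i(z_i+2\eta)\qquad\text{whenever }z_i>0.\tag{6}$$

Let $\sigma$ be the first time that $y_i<z_i$ for some $i$. Fix $i$ with $z_i>0$ and set $S_t=z_i+\eta-y_i(t)$. Then $S_0\le0$. In each round $S_t$ changes with probability at most $k_i/N$, and by at most $\alpha$. If $t<\sigma$ and $S_t>0$, then (2), (6) and the monotonicity of $g_v$ bound its drift by $-\alpha\eta k_i/N$.

Lemma 1 with $b=\alpha$ and $w=\theta=\eta$, and a union bound over $i$, give
$$\mathbb P(\sigma\le T)\le3NTe^{-\eta^2/\alpha}\le3NT\exp(-\alpha^{-1/4}).$$
Before time $\sigma$ some agent has doubt at least $u>\alpha/N$, so $\tau\ge\sigma$. ∎

The next lemma concerns graphs only. It is the source of the constant $\rho$.

**Lemma 3 (Stability forces growth).** *Suppose that $G$ has a group of size at least $k\ge k_0$, and that*
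$$\sum_v(B\psi)_v^2\le q'\sum_ik_i\psi_i^2\quad\text{for all }\psi\ge0,\qquad\text{where }q'=q+1/N.\tag{7}$$
*If $m\ge4$, then $\log N\ge\frac{\log^2k}{2\log\rho}-C\log k$. If $1\le m<3$, no such graph exists.*

*Proof.* Take $f,f'\ge0$ on $V$. Cauchy–Schwarz and (7), with $\psi_j=\sqrt{f'(j)/k_j}$, give
$$\sum_i\sum_{j\in N[i]}\sqrt{\frac{f(i)f'(j)}{k_j}}\le\sqrt{q'\,\|f\|_1\|f'\|_1}.\tag{8}$$
Let $X_0$ be a vertex of maximum degree, and let $X_{t+1}$ be uniform on $N[X_t]$.

**Step 1: The walk gains entropy.** Let $p_t$ be the law of $X_t$. With $f=p_{t+1}$ and $f'=p_t$, inequality (8) reads
$$\mathbb E\sqrt{k_{X_t}\,p_{t+1}(X_{t+1})/p_t(X_t)}\le\sqrt{q'}.$$
By Jensen's inequality, the Shannon entropies satisfy
$$\operatorname{Ent}(X_{t+1})\ge\operatorname{Ent}(X_t)+\mathbb E\log k_{X_t}-\log q'.\tag{9}$$

**Step 2: An inequality along the walk.** Let $\sigma$ be a bounded stopping time. Let $f(i)$ be the expected number of visits to $i$ at times $0,\dots,\sigma$. Let $J(i,j)$ be the expected number of steps from $i$ to $j$ among the first $\sigma$ steps. Then $J(i,j)\le f(i)/k_i$ and $J(i,j)\le f(j)$.

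For $j\in N[i]$ put
$$A=\sqrt{f(i)f(j)/k_j},\qquad A_1=J(i,j)\sqrt{k_i/k_j},\qquad A_2=J(j,i).$$
The bounds on $J$ give $A_1,A_2\le A$ and $A_1A_2\le A^2/\sqrt{k_ik_j}$. Bounding the smaller of $A_1,A_2$ by their geometric mean, we obtain
$$A_1+A_2\le A\big(1+(k_ik_j)^{-1/4}\big).$$
We divide by the last factor, sum over ordered pairs, and apply (8) with $f'=f$. Writing $z_t=\sqrt{k_{X_t}}$, we find
$$\mathbb E\sum_{t<\sigma}\Gamma(z_t,z_{t+1})\le\sqrt{q'}\,(\mathbb E\sigma+1),\tag{10}$$
where
$$\Gamma(z,z')=\frac{1+r}{1+\sqrt r/z},\qquad r=\frac z{z'}.$$
For $z,z'\ge1$ we always have $\Gamma\ge(1+r)/2$. For bounded $r$ we also have $\Gamma\ge1+r-O(1/z)$.

**Step 3: Group sizes fall slowly.** Let $m\ge4$, so that $a>1$. Put $\ell(r)=1+a+a\log(r/a)$. Then $1+r\ge\ell(r)$, with equality only at $r=a$. We claim that there are constants $K$ and $z_*\ge K$ such that
$$\Gamma(z,z')\ge\ell(\tilde r),\qquad\tilde r=\frac{z+K}{z'+K},\qquad\text{for all }z\ge z_*,\ z'\ge1.\tag{11}$$
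Note that $r/\tilde r=(1+Kr/z)/(1+K/z)$. Fix $r_1>a$ such that $(1+r)/2\ge\ell(r)$ for $r\ge r_1$.

- If $r\ge r_1$, then $\tilde r\le r$ and (11) follows.
- If $\sqrt a\le r\le r_1$ and $z\ge K$, then $\ell(r)-\ell(\tilde r)\ge cK/z$, with $c$ independent of $K$. A large $K$ absorbs the $O(1/z)$ error.
- If $r\le\sqrt a$, then $1+r-\ell(r)\ge c$ and $\ell(\tilde r)\le\ell(r)+aK/z$. A large $z_*$ absorbs both errors.

This proves the claim. Now fix $t\le\log k/\log\rho$, and let $\sigma$ be the minimum of $t$ and the first time $s$ with $z_s<z_*$. When we insert (11) into (10), the logarithms telescope:
$$(\sqrt q-a\log a)\,\mathbb E\sigma+a\log(z_0+K)-a\,\mathbb E\log(z_\sigma+K)\le\sqrt{q'}\,(\mathbb E\sigma+1).$$
Here $(\sqrt{q'}-\sqrt q)\,\mathbb E\sigma\le t/N\le C$. Also $\log(z_\sigma+K)\le\log z_t+C$, because either $\sigma=t$ or $z_\sigma<z_*$. Therefore
$$\mathbb E\log k_{X_t}\ge\log k-t\log\rho-C.$$
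Entropy is at most $\log N$. Summing (9) over $0\le t\le\log k/\log\rho$ proves the first assertion.

**Step 4: The case $m<3$.** Choose $\varepsilon>0$ and $k_0$ so that $\sqrt{q'}\le2-2\varepsilon$. We have $1+r\ge2+\log r$. The two bounds after (10) thus give a constant $z_*$ with $\Gamma\ge2-\varepsilon+\log r$ for all $z\ge z_*$. With $\sigma$ as above and arbitrary $t$, inequality (10) becomes
$$\varepsilon\,\mathbb E\sigma+(\log z_0-\mathbb E\log z_\sigma)\le2.$$
Both terms are nonnegative, since $X_0$ has maximum degree. Letting $t\to\infty$ shows first that the walk falls below $z_*$ almost surely, and then that $\log z_0\le2+\log z_*$. This is impossible if $k_0$ is large. ∎

For general learning rates we test (4) on indicator vectors only.

**Lemma 4 (Growth from sets).** *Let $\Lambda$ be sufficiently large, and let $G$ have a group of size at least $\Lambda$. If no nonzero indicator vector satisfies (4) with $\delta=1$, then $\log N\ge c\log^2\Lambda$.*

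*Proof.* For $S\subseteq V$ write $\operatorname{vol}S=\sum_{i\in S}k_i$ and $n_v=|N[v]\cap S|$, so that $\sum_vn_v=\operatorname{vol}S$. Put $\omega_v=\min\{k_v,\Lambda\}/k_v$, which is at most $\min\{1,m\nu_v\}$. With $p=2m+1$, the hypothesis gives
$$\sum_v\omega_vn_v^2\le mQ(\mathbf 1_S)+\operatorname{vol}S\le p\operatorname{vol}S.\tag{12}$$

Let $D_j=\Lambda/(2p)^j$ and $A_j=\{i:k_i\ge D_j\}$. For $v\in A_j$, apply (12) to $S=N[v]\setminus A_{j+1}$. This gives $(D_j/k_v)|S|^2\le pD_{j+1}|S|$, so $|S|\le k_v/2$. Hence at least half of $N[v]$ lies in $A_{j+1}$.

Next take $S=A_j$. By what we just showed, $\sum_{v\in A_{j+1}}n_v\ge\frac12\operatorname{vol}A_j$. Cauchy–Schwarz and (12) yield
$$\tfrac14(\operatorname{vol}A_j)^2\le p\operatorname{vol}A_j\sum_{v\in A_{j+1}}\frac1{\omega_v}\le p\operatorname{vol}A_j\,\frac{\operatorname{vol}A_{j+1}}{D_{j+1}}.$$
So the volume grows by a factor of at least $D_{j+1}/(4p)$. This factor is at least $\sqrt\Lambda$ in each of the first $\lfloor\log\Lambda/(4\log2p)\rfloor$ steps. The lemma follows, because $A_0\ne\emptyset$ and $\operatorname{vol}V\le N^2$. ∎

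*Proof of Proposition 2.* In case (i), and in the case $m<3$, Lemma 3 gives a vector $\psi\ge0$ violating (7). Scale it so that $\max_i\psi_i=1$, and take $\Lambda=N$. Then $mQ(\psi)=\sum_v(B\psi)_v^2-\sum_ik_i\psi_i^2$. Hence
$$Q(\psi)-\sum_ik_i\psi_i^2\ge\frac1{mN}\sum_ik_i\psi_i^2\ge\frac1{mN^2}\sum_ik_i\psi_i.$$
The last step uses Cauchy–Schwarz, with $\sum_ik_i\le N^2$ and $\sum_ik_i\psi_i^2\ge1$. So (4) holds with $\delta=1/(mN^2)$. Lemma 2 applies because $\alpha\le N^{-25}$ and $N\ge k_0$.

In case (ii) put $\kappa=\min\{k,1/\alpha\}$. Since $N\ge\kappa$, the hypothesis forces $\log\kappa\ge1/c$. Take $\Lambda=\kappa^{1/8}/10$. If $c$ is small enough, Lemma 4 gives (4) with $\delta=1$, and Lemma 2 applies again.

In every case $N\le\exp(\log^2(1/\alpha))$, and the choice of $k_0$ and $c$ makes $\alpha$ as small as we wish. For $T=\exp(\alpha^{-1/5})$, the second term in Lemma 2 is then at most $\alpha^{1/8}$. ∎

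### 3.3 A hierarchy that learns to contribute

The network for Proposition 3(i) is a tree whose leaves lie in a sparse expander.

**The tree.** Fix an integer $j_0\ge m$ with $(a-1)\sqrt{j_0+2}\ge3$. Define integers $b_j$, with $s_j=\sqrt{b_j}$, by
$$b_j=2\quad(j\le0),\qquad b_j=j+2\quad(0\le j\le j_0),\qquad b_{j+1}=\lfloor(as_j-1)^2\rfloor\quad(j\ge j_0).$$
For $j\ge j_0$ we have $as_j-2\le s_{j+1}\le as_j-1$. The positive quantity $s_j-2/(a-1)$ therefore grows by a factor of at least $a$ at each step. So $(b_j)$ is nondecreasing, and $b_j=\Theta(\rho^j)$ for $j\ge0$.

The tree has levels $-h,\dots,L$. Here $h\ge2$ is a constant chosen below, and $L$ is the first level with $b_L\ge k$. The leaves form level $-h$. Every other vertex at level $j$ has $b_j$ children at level $j-1$, except that the root has $b_L+1$. Let $n_1$ be the number of leaves.

**The base.** By [15] there is an absolute constant $\iota>0$ with the following property. For every large even order, some 3-regular graph has at least $\iota|S|$ edges leaving each set $S$ of at most half its vertices.

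Take such a graph on $Dn_1$ vertices, where $D$ is a large even constant. Subdivide $n_1$ distinct edges once, and identify the new vertices with the leaves. The subdivided graph is the *base* $V_0$, and we put $n=|V_0|$. In the whole network every base vertex has degree three. Moreover $N\le2n$, and
$$\log N=\sum_{j=0}^L\log b_j+O(1)=\frac{\log^2k}{2\log\rho}+O(\log k).\tag{13}$$

Let $\partial S$ be the set of base edges leaving $S\subseteq V_0$. Then
$$|\partial S|\ge c\,|S|(n-|S|)/n,\tag{14}$$
with $c$ absolute. To see this, pass to the complement if needed, so that the set $S'$ of original vertices in $S$ contains at most half of them. Then $|\partial S|\ge\iota|S'|$ and $|S|\le4|S'|+|\partial S|$.

**Reduction to $\alpha=1$.** Let $y^v$ be the random outcome of the game of $v$ when (2) is applied with $\alpha=1$. Put $\Delta_vf(y)=\mathbb Ef(y^v)-f(y)$. The actual outcome is $(1-\alpha)y+\alpha y^v$. So for every convex $f$,
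$$\mathbb E[f(y(t+1))-f(y(t))\mid\mathcal F_t]\le\frac\alpha N\sum_v\Delta_vf(y(t)).\tag{15}$$

We combine two convex potentials. The first is linear. Set $\psi_{-h}=1$ and $\psi_{j+1}=s_j\psi_j$. Give each vertex at level $j$ the weight $\psi_j$, and give the remaining base vertices weight zero. All weights are at most $N$. Let
$$W=\sum_i\psi_iy_i,\qquad Y=\sum_{i\in V_0}y_i.$$

**Lemma 5 (Doubt drains from the tree).** *There is an absolute constant $C_0$ such that*
$$\sum_v\Delta_vW\le-0.02\sum_{i\notin V_0}\psi_iy_i+C_0Y.$$

*Proof.* By (1) and (2), $\sum_v\Delta_vW\le\sum_iM_iy_i$, where
$$M_i=\sum_{v\in N[i]}\left(\frac{(B\psi)_v-\psi_i}{\min\{d_v,m\}}-\psi_i\right).\tag{16}$$
On the base, $M_i$ is bounded by an absolute constant. It remains to show that $M_i\le-0.02\psi_i$ elsewhere.

We compute as if the levels continued in both directions. This can only increase $M_i$. Indeed, below the leaves we have used weight zero, and at the root a parent has been replaced by a child, which has smaller $\psi$ and $B\psi$.

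Put $a_j=s_j/s_{j-1}$. At level $j$ we have $B\psi=\mu_j\psi_j$, where $\mu_j=1+s_j(1+a_j)$. Let $i$ be at level $j$, and consider $P_j=\sum_{v\in N[i]}(B\psi)_v/\psi_j$. The parent contributes $s_j\mu_{j+1}$, the vertex itself $\mu_j$, and the children together $s_ja_j\mu_{j-1}$. Thus
$$P_j=b_j(1+a_{j-1}+a_{j+1}+a_{j+1}^2)+2s_j(1+a_j)+1.\tag{17}$$

For $j\le3$ we replace $m$ by $4$ in (16), which increases $M_i$, and evaluate directly. Games at levels $j\le0$ have denominator $3$, and the others have denominator $4$.

| Level $j$ | $\le-1$ | $0$ | $1$ | $2$ | $3$ | $4$ |
|---|---|---|---|---|---|---|
| $\mu_j$ (rounded) | 3.828 | 3.828 | 4.853 | 5.309 | 5.736 | 6.133 |
| Upper bound on $M_i/\psi_i$ | −0.44 | −0.45 | −0.28 | −0.50 | −0.56 | |

For $j\ge4$, let $a_l$ be the largest of $a_{j-1},a_j,a_{j+1}$. Then $P_j\le(1+(1+a_l)s_j)^2$, while $k_i=b_j+2$.

**Case 1: $l\le j_0$.** Here $a_l^2\le5/4$. Cauchy–Schwarz gives
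$$P_j\le\big(\tfrac12+(1+\sqrt{5/4})^2\big)(b_j+2)\le4.99k_i.$$
All the denominators in (16) are at least $4$. So $M_i/\psi_i\le(P_j-5k_i)/4\le-0.02$.

**Case 2: $l>j_0$.** Here $a_l\le a-1/s_{l-1}\le a-1/s_j$, so $P_j\le qb_j$. All the denominators equal $m$. So $M_i/\psi_i\le(P_j-qk_i)/m\le-2$. ∎

The second potential is $U=\sum_{i\in V}(2y_i+y_i^2)$. Let $U_0$ be the same sum over the base, and let $\sigma_0$ be the first time that $U_0>2n$.

**Lemma 6 (The base removes doubt).** *There is an absolute constant $c_0>0$ such that*
$$\sum_{v:\,d_v=3}\Delta_vU\le-c_0Y\qquad\text{whenever }U_0\le2n.$$
*If $D$ is large enough, then also $\mathbb P(\sigma_0\le T)\le e^{-cN}+3Te^{-cN/\alpha}$ for all $T\ge1$.*

*Proof.* Let $d_v=3$ and write $g_j=g_v(y_j)\le y_j$. All sums in the next display range over $N[v]$. We have $\mathbb E\sum_iy^v_i=\sum_jg_j$, and by independence
$$\begin{aligned}\mathbb E\sum_i(y_i^v)^2&=\sum_i\Big(\frac13\sum_{j\ne i}g_j\Big)^2+\frac13\sum_jg_j(1-g_j)\\&\le\sum_iy_i^2-\frac29\sum_{i<j}(y_i-y_j)^2+\frac13\sum_jg_j(1-g_j).\end{aligned}$$
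Put $x=1-y_j$. Since $3/m\le3/4$, we have $y_j-g_j\ge x^{3/m}(1-x^{1/4})$. This is at least $g_j(1-g_j)/3$, and also at least $y_j(1-y_j)/4$. Therefore
$$\begin{aligned}\Delta_vU&\le-\frac15\Big(\sum_{j\in N[v]}y_j(1-y_j)+\sum_{i<j\in N[v]}(y_i-y_j)^2\Big)\\&\le-\frac1{15}\sum_{j:\,vj\in E}\big(y_v(1-y_j)+y_j(1-y_v)\big).\end{aligned}$$
In particular, $\Delta_vU\le0$ in every game with $d_v=3$.

Sum this over the non-leaf base vertices $v$, which cover all base edges. Let $S\subseteq V_0$ contain each $i$ independently with probability $y_i$. By (14), the sum is at most
$$-\tfrac1{15}\mathbb E|\partial S|\le-cY(n-Y-1)/n.$$
If $U_0\le2n$, Jensen's inequality gives $Y\le3n/4$. The sum is then at most $-c_0Y$, which proves the first claim.

The games just summed lie inside the base. At most $2n_1$ other games meet the base, and each has $\Delta_vU_0\le12$. If $3n/2<U_0\le2n$, then $Y\ge n/2$. By (15), the drift of $U_0$ is then at most
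$$(\alpha/N)(24n_1-c_0n/2)\le-c\alpha,$$
provided $D$ is large. One round changes $U_0$ by at most $16\alpha$. Initially $U_0$ has mean $4n/3$, so by Hoeffding's inequality it exceeds $3n/2$ with probability at most $e^{-cN}$. Now apply Lemma 1 to $U_0-3n/2$, with $w=n/2$. ∎

*Proof of Proposition 3(i).* Put $H=(C_0+1)/c_0$, where we may assume $c_0\le1$, and let $\Phi=W+HU$. Then $\sum_iy_i\le\Phi\le CN^2$.

If $d_v\ge4$, then by (1)
$$\Delta_vU\le3\sum_{j\in N[v]}g_v(y_j)\le d_v\sum_{j\in N[v]}y_j.\tag{18}$$
Only agents at levels $j\ge0$ play such games. For an agent at level $j$, these terms add at most $CHb_j^2$ to the coefficient of its doubt, with $C$ independent of $h$. Its weight is $\psi_j=2^{h/2}s_0\cdots s_{j-1}$, and $s_0\cdots s_{j-1}/b_j^2\to\infty$. We can therefore fix $h$ so that
$$CHb_j^2\le0.01\psi_j\qquad\text{for all }j\ge0.\tag{19}$$
When $U_0\le2n$, Lemmas 5 and 6 now give
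$$\sum_v\Delta_v\Phi\le-0.01\sum_{i\notin V_0}\psi_iy_i-Y\le-c\Phi.$$
By (15), if the constant in $T$ is large enough,
$$\mathbb E\big[\Phi(y(T))\mathbf 1_{\{\sigma_0>T\}}\big]\le CN^2(1-c\alpha/N)^T\le(\alpha/N)^5.\tag{20}$$
So $\sum_iy_i(T)\le(\alpha/N)^3$, except with probability $\mathbb P(\sigma_0\le T)+N^{-2}$. On this event $\tau\le T$.

Until someone defects, each game multiplies the doubt of its players by $1-\alpha$. By (1), the conditional probability of any defection after time $T$ is thus at most $N\sum_iy_i(T)/\alpha\le N^{-2}$. By Lemma 6 the total failure probability is at most $1/N$, uniformly in $\alpha$. The size bound is (13). ∎

### 3.4 Faster learners

An agent who forgets quickly and plays many games can recover from one failed round of the large group before that group meets again. This lets us cut the hierarchy short.

*Proof of Proposition 3(ii).* Put $R=\lceil\alpha^{-1}\log^3(k/\alpha)\rceil$, and now let $L$ be the first level with $b_L\ge R^8$. Keep $b_j$ for $j\le L$, and add three levels:

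- Vertices at levels $L+1$ and $L+2$ have $b_{L+1}=b_{L+2}=R^4$ children.
- The root $o$, at level $L+3$, has $k'=\max\{k,R^2\}$ children, which we call *members*.

Define the base, the weights and $\Phi$ as before. Members have a common weight $\psi_*$. The root has weight $R^2\psi_*$, and level $L+1$ has weight $\psi_*/R^2$.

The size satisfies $\log N\le\log k+C\log^2R$, which is the stated bound. In particular $\log(N/\alpha)=O(\log^2(k/\alpha))$. For large $k$ it follows that $T\le RN$ and $e^{-\alpha R/4}\le(\alpha/N)^{10}$.

**Step 1: Games other than the root's.** Omit $v=o$ from (16). Nothing changes below level $L$. At levels $L$, $L+1$ and $L+2$, formula (17) gives
$$P_j\le(3+a)b_j+O(s_j),$$
where the parent's term is omitted for members. This uses $a_{L+1}\le1=a_{L+2}$. Since $3+a<q$, we obtain $M_i\le-ck_i\psi_i$ at these levels. The same bound holds at the root, because each member's game contributes $((1+R^2)/m-R^2)\psi_*$ to $M_o$.

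By (19), the terms from (18) add at most $Cb_L^2\le C\psi_i$ at levels $L$ to $L+2$. At the root they add at most $Ck'R^4$, while $\psi_o\ge R^8$. Both amounts are negligible next to $k_i\psi_i$.

Furthermore, $k_i\psi_i\ge R^2\psi_*$ at levels $L$ to $L+2$, and $k_o\psi_o\ge k'R^2\psi_*$. Let $Y_*$ be $k'y_o$ plus the total doubt at levels $L$ to $L+2$. When $U_0\le2n$ we conclude that
$$\sum_{v\ne o}\Delta_v\Phi\le-c\Phi-cR^2\psi_*Y_*.\tag{21}$$

**Step 2: Counters.** Give each member $i$ a counter $r_i$, initially $R$. It changes only when $i$ plays a game other than the root's. It is then reset to $R$ if another player defects, and is otherwise replaced by $\max\{r_i-1,0\}$. Let $Z$ be the number of positive counters.

Each member has $R^4+1$ such games, and each of these games contains exactly one member. By (1), the defection probabilities of the other players, summed over all these games, total at most $2R^4Y_*$. The expected change of $\sum_ir_i$ in one round is therefore at most
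$$R^4(4RY_*-Z)/N.\tag{22}$$

**Step 3: The root's game.** Call a round *bad* if a member with counter zero defects in the root's game. Outside bad rounds, the defectors in that game are at most $Z$ members and possibly the root. The root defects with probability at most $Y_*$. Since $0\le\partial_i\Phi\le\psi_i+4H$, each defector raises $\Phi$ by at most
$$\frac\alpha{k'}\sum_{i\in N[o]}(\psi_i+4H)\le3\alpha\psi_*.$$

Put $\Psi=\Phi+4\alpha\psi_*R^{-4}\sum_ir_i$, so that $\Phi\le\Psi\le\Phi+\psi_*Z\le CN^2$. Set $\Psi$ to zero once a bad round or the time $\sigma_0$ has occurred. Until then, (21) and (22) bound its drift by
$$\frac\alpha N\Big(-c\Phi-cR^2\psi_*Y_*+3\psi_*(Z+Y_*)+4\psi_*(4RY_*-Z)\Big).$$
For large $R$ this is at most $-(\alpha/N)(c\Phi+\psi_*Z)\le-c\alpha\Psi/N$. So (20) holds with the added restriction that no bad round occurs before time $T$. The argument after (20) gives
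$$\mathbb P(\mathcal S^c)\le1/N+\mathbb P(\text{a bad round occurs before time }T).$$

**Step 4: Bad rounds are unlikely.** Put $w=\lceil2N/R^3\rceil$. Before time $T$, two games of the root occur within $w$ rounds of each other with probability at most $Tw/N^2\le3/R^2$.

In $w$ consecutive rounds, a member plays on average at least $2R$ games other than the root's. By the Chernoff bound, the probability that some member plays fewer than $R$ in some such window before $T$ is at most $NTe^{-R/4}$.

Suppose that neither event occurs, and that a member enters the root's game with counter zero. It has then seen no defection in its last $R$ games, so its doubt is at most $e^{-\alpha R}$. By (1), the probability that any agent with so little doubt defects before time $T$ is at most $TN^2e^{-\alpha R}$.

The total failure probability is $O(R^{-2}+N^{-1})$, which is at most $1/\log k$. ∎

We can now assemble the main result.

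*Proof of Proposition 1.* The networks of Proposition 3 learn quickly. Under either hypothesis of Proposition 2 we have $(N/\alpha)^2\le\exp(\alpha^{-1/5})$ and $5\alpha^{1/8}<1/2$, so those networks do not.

Part (a) follows from Propositions 2(i) and 3(i), since $25/(2\log\rho)<30$ for $m\ge4$.

The lower bound in (b) follows from Proposition 2(ii) and $N\ge k$. For the upper bound, use Proposition 3(i) when $k\le1/\alpha$. Otherwise use Proposition 3(ii), together with $(\log\log k)^2=O(\log k)$.

Part (c) follows from Proposition 3(ii) and $N\ge k$. ∎

## 4 Conclusion

### 4.1 Summary and discussion

With the payoff distribution and learning rate simulated in [7], groups of any size can learn to contribute, given a suitable surrounding network. Unequal group sizes need not slow learning. Our first network has groups ranging from four agents to $\exp(\Theta(\sqrt{\log N}))$ agents, and at any fixed learning rate it settles in $O(N\log N)$ rounds with high probability.

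For slow learners this network is optimal up to a constant factor in the group size. Lemma 3 shows why. Along a random walk from the largest group, group sizes can fall on average by a factor of at most $\rho$ per step, which is about $1.53$ when $m=4$. The network must keep branching while they fall. It therefore needs roughly $k\cdot(k/\rho)\cdot(k/\rho^2)\cdots$ agents.

The lower bound shows that full trust is not reached for a long time. It does not decide whether the population spends that time in defection or in a mixed state.

### 4.2 Future work

Among slow learners, attainable group sizes are bounded for $1\le m<3$ and unbounded for $m\ge4$. We have not located the transition. The leading constant in Proposition 1(b) is also open for intermediate learning rates. Finally, our networks expand rapidly, and it would be interesting to find the largest attainable group when connections are constrained by distance in the plane.
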